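\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\copos}[1]{\mathcal{COP}^{#1}}
\newcommand{\Par}[1]{\mathcal{K}^{(1)}_{#1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ul}{\underline}
\DeclareMathOperator{\Supp}{supp}
\DeclareMathOperator{\Comp}{comp}
\DeclareMathOperator{\cl}{cl}

\begin{document}

\title{Short proofs of two theorems on the $6\times 6$ copositive cone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hildebrand and Afonin found an extremal copositive $6\times6$ matrix with unit diagonal outside the Parrilo cone $\Par{6}$. We prove this from the definitions, for the same matrix and including its copositivity and extremality. The key fact is that a non-trivial rotation of the plane preserves no non-zero linear form. We also give a circulant counterexample with a still shorter proof. The same authors showed that exactly five of the 22 main components of exceptional extremal matrices are essential. We derive this from the list of components by a perturbation argument, with no search over permutations.
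\end{abstract}

\section{Introduction}

A real symmetric $n\times n$ matrix is \emph{copositive} if its quadratic form is nonnegative on $\mathbb R^n_+$. These matrices form a closed convex cone $\copos{n}$. Many hard problems can be written as linear programs over this cone \cite{Duer}, which explains the interest in its extreme rays and in tractable inner approximations such as the cone $\Par{n}$ of Parrilo \cite{Parrilo}.

The extreme rays were determined in \cite{HN,H12} for $n\le5$ and in \cite{AHD} for $n=6$. Building on the latter classification, Hildebrand and Afonin \cite{HA} proved two theorems. The first \cite[Theorem 3.2]{HA} says that of the 22 main components of exceptional extremal matrices in $\copos{6}$, exactly five are essential. The second \cite[Theorem 4.3]{HA} exhibits, in one of these five, a matrix with unit diagonal which is not in $\Par{6}$. This settled the last open order, since there is no such matrix for $n\le5$ \cite{DDGH} and there are examples for all $n\ge7$ \cite{LV}. In this note we give new proofs of both theorems.

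For the second theorem, the proof in \cite{HA} takes copositivity and extremality from the classification. It then computes all six matrices of a hypothetical Parrilo certificate, which requires a $12\times12$ trigonometric determinant to be non-zero. In Section~\ref{sec:model} we describe the matrix by unit vectors in the plane and read off its copositivity and extremality. In Section~\ref{sec:parrilo} an argument about a rotation replaces the determinant, and one inequality for one matrix of the certificate gives the contradiction (Theorem~\ref{th:parrilo}). These two sections use no outside result and are independent of Section~\ref{sec:essential}.

For the first theorem, the proof in \cite{HA} compares pairs of components under all 720 permutations and then supplies 17 limits between parameterized families. In Section~\ref{sec:essential} a single criterion disposes of 15 components, two are treated directly, and two closed conditions show that the other five are essential (Theorem~\ref{th:essential}). The list of components, to which the statement refers, is taken as given. We call a component essential if it is not covered by the closures of the other components. Definition~1.1 of \cite{HA} mentions only one other component, but the proof there covers case 18 by two, and we follow the proof. Unlike the explicit limits of \cite{HA}, our argument does not tell which essential components are needed to cover a given non-essential one.

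Several ideas are borrowed. Forcing zeros into the kernels of a certificate is the starting point of \cite[Section 4]{HA}, see also \cite{LV}; Lemma~\ref{lem:bound} is a quantitative form of it. Our rotation is the monodromy of a periodic recurrence, a tool introduced for copositive matrices by Hildebrand \cite{H17}. Planar vectors are used for a related family in \cite{Lavi}. The proof of Lemma~\ref{lem:ext} begins with the easy half of the extremality criterion in \cite{DH}, and Lemma~\ref{lem:local} is in the spirit of the local analysis in \cite{DH,H20}. Lemma~\ref{lem:summand} is a standard convexity argument.

\subsection{Notations and preliminaries}

We write $e_k$ for the coordinate vectors, $\mathbf 1$ for the all-ones vector, $A_K$ for the principal submatrix of $A$ on an index set $K$, and $\cl$ for closure. Inequalities between vectors are entry-wise. An index set such as $\{1,2,5\}$ is abbreviated to $125$.

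A non-zero $A\in\copos{n}$ is \emph{extremal} if all its copositive summands are multiples of $A$. It is \emph{exceptional} if it lies outside the closed cone of sums of a positive semi-definite and a nonnegative matrix.

A \emph{zero} of $A\in\copos{n}$ is a non-zero vector $u\ge0$ with $u^TAu=0$. It minimizes the form on $\mathbb R^n_+$, so $Au\ge0$. Hence its support $\Supp u=\{k\mid u_k>0\}$ lies in its \emph{complementary set} $\Comp u=\{k\mid (Au)_k=0\}$. A zero is \emph{minimal} if no zero has a strictly smaller support. Two more facts are needed in Section~\ref{sec:essential} only.
\begin{itemize}
\item[(Z1)] If $k\in\Comp u$ and $K=\Supp u\cup\{k\}$, then $A_K\succeq0$. Indeed, let $x$ vanish outside $K$, with $x_k\ge0$ after a change of sign. For large $t$ we have $x+tu\ge0$, and $x^TAx=(x+tu)^TA(x+tu)\ge0$.
\item[(Z2)] Every zero is a sum of minimal zeros, and if $u$ is minimal, then $A_{\Supp u}$ has corank one \cite[Section 3]{H14}. Thus a minimal zero is determined by its support up to a factor. For any zero $u$, the set $\Supp u$ is a union of supports of minimal zeros, and $\Comp u$ lies in the complementary set of a minimal zero.
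\end{itemize}

\section{A planar model for a family of extremal matrices}\label{sec:model}

This section treats the family labelled 13.1 in \cite{AHD,HA}. Let $(\phi_k)_{k\in\mathbb Z}$ be a $6$-periodic sequence, put $\sigma=\phi_1+\dots+\phi_6$, and assume
\begin{equation}\label{eq:angles}
\begin{gathered}
\phi_k>0,\quad \phi_k+\phi_{k+1}<\pi\quad(k\in\mathbb Z),\qquad \sigma<2\pi,\\
\phi_k+\phi_{k+1}+\phi_{k+2}\le\sigma/2\quad(k=4,5,6).
\end{gathered}
\end{equation}
Choose angles $\psi_k$ with $\psi_{k+1}-\psi_k=\phi_k$ and set $v_k=(-1)^k(\cos\psi_k,\sin\psi_k)$. Then
\[
\langle v_k,v_l\rangle=(-1)^{l-k}\cos(\phi_k+\dots+\phi_{l-1})\quad(k<l),\qquad v_{k+6}=\rho v_k,
\]
where $\rho$ is the rotation by $\sigma$. Any two consecutive $v_k$ form a basis of $\mathbb R^2$. Coordinates in $\mathbb R^6$ are indexed modulo $6$, but the $v_k$ are not. Define the symmetric $6\times6$ matrix $A=A(\phi)$ by
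\begin{equation}\label{eq:A}
A_{kl}=\langle v_k,v_l\rangle\qquad\text{if }|k-l|\le2\text{ or }(k,l)=(1,4),(2,5),(3,6).
\end{equation}
It has unit diagonal.

Let $W_i=\{i-1,i,i+1\}$. For $x\in\mathbb R^6$ vanishing outside $W_i$ put $Y_ix=\sum_{k\in W_i}x_kv_k$. The map $Y_i$ is onto $\mathbb R^2$. By the addition formula for the sine, its kernel is spanned by
\[
u^i=\sin\phi_i\;e_{i-1}+\sin(\phi_{i-1}+\phi_i)\;e_i+\sin\phi_{i-1}\;e_{i+1},
\]
and these three coefficients are positive. From \eqref{eq:A} and $Y_iu^i=0$ we get
\begin{equation}\label{eq:comp}
(Au^i)_k=0\quad(k\in W_i),\qquad (Au^i)_{i+2}=0\quad(i=2,3,4).
\end{equation}
We shall use the following observation twice.
\begin{itemize}
\item[$(*)$] If $B$ is symmetric and $Bu^i$ vanishes on $W_i$, then there is a unique quadratic form $b$ on $\mathbb R^2$ with $x^TBx=b(Y_ix)$ for all $x$ vanishing outside $W_i$.
\end{itemize}

\begin{lemma}\label{lem:cop}
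The matrix $A(\phi)$ is copositive.
\end{lemma}

\begin{proof}
We claim that $A_{kl}\ge\langle v_k,v_l\rangle$ if $|k-l|\le3$, and also if $l=k+4$ with $0\le k\le3$. Up to shifts by $6$, the pairs not covered by \eqref{eq:A} are $(k,k+3)$ for $k=4,5,6$ and $(k,k+4)$ for $k=0,1,2,3$. For them the difference of the two sides is
\[
\cos a-\cos(\sigma-a)=2\sin(\sigma/2)\sin(\sigma/2-a),
\]
with $a=\phi_k+\phi_{k+1}+\phi_{k+2}$ and $a=\phi_{k+4}+\phi_{k+5}$, respectively. By \eqref{eq:angles} we have $0<a\le\sigma/2<\pi$, and the claim follows.

So $A$ dominates a Gram matrix entry-wise on each of $\{0,\dots,4\}$, $\{1,\dots,5\}$, $\{2,\dots,6\}$. Hence $z^TAz\ge0$ for every $z\ge0$ with a vanishing entry in $W_6$. Moreover, $(Au^6)_k\ge\langle v_k,Y_6u^6\rangle=0$ for $3\le k\le8$. Every $x\ge0$ can be written as $z+tu^6$ with such a $z$ and $t\ge0$, and then $x^TAx=z^TAz+2t\,z^TAu^6\ge0$.
\end{proof}

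\begin{lemma}\label{lem:ext}
If $\sigma\ne\pi$, then $A(\phi)$ is extremal.
\end{lemma}

\begin{proof}
Let $A=B+C$ with $B,C$ copositive. Each $u^i$ is a zero of both, so $Bu^i,Cu^i\ge0$, and $B$ inherits the relations \eqref{eq:comp}. Let $b_i$ be the form given by $(*)$ on $W_i$. Taking $x$ in the span of $e_i,e_{i+1}$ shows that $b_i=b_{i+1}$, and $Y_{i+6}=\rho Y_i$ gives $b_{i+6}\circ\rho=b_i$. Thus all $b_i$ equal one $\rho$-invariant form. As $\rho$ has no real eigenvector, this form is $c|y|^2$ for some $c$. Hence $B_{kl}=cA_{kl}$ for $|k-l|\le2$. The last three relations in \eqref{eq:comp} extend this to the entries $(1,4),(2,5),(3,6)$.
\end{proof}

\section{Essential components of $\copos{6}$}\label{sec:essential}

In this section we decide which main components are essential. Let $\X$ be the set of exceptional extremal matrices in $\copos{6}$. The \emph{extended minimal zero support set} of a matrix \cite{H20} is the set of pairs $(I,J)=(\Supp u,\Comp u)$, where $u$ runs through its minimal zeros.

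\begin{definition}
A \emph{component} is a class of matrices in $\X$ with the same extended minimal zero support set. A component $C$ is \emph{essential} if $C\not\subset\cl(\X\setminus C)$.
\end{definition}

The \emph{main components} are those in Table~\ref{tab} and their images under permutations of the indices. The classification of \cite{AHD}, as tabulated in \cite[Table 1]{HA}, gives their dimensions and says that their closures cover $\X$. Components are semi-algebraic. Recall that a non-empty semi-algebraic set $S$ satisfies \cite[Section 2.8]{BCR}
\begin{equation}\label{eq:dim}
\dim(\cl S\setminus S)<\dim S=\dim\cl S .
\end{equation}

\begin{table}[t]\centering\small
\begin{tabular}{|c|l|c|}
\hline
No. & pairs $(I,J)$, written as $I\,|\,J\setminus I$, or as $I$ if $J=I$ & dim\\
\hline
O5 & $123|6,\ 234|6,\ 345|6,\ 145|6,\ 125|6,\ 6|\ul{1}2345$ & 10\\
1 & $12|345,\ 13|246,\ 14|23,\ 25|1\ul{6},\ 36|15,\ 456$ & 8\\
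2 & $12|345,\ 13|246,\ 14|23,\ 25|1\ul{6},\ 356,\ 456$ & 9\\
3 & $12|34\ul{5},\ 13|24,\ 14|236,\ 256,\ 356,\ 456$ & 10\\
4 & $12|34\ul{6},\ 13|26,\ 24|15,\ 345,\ 156,\ 456$ & 10\\
5 & $12|3\ul{5},\ 13|256,\ 145,\ 246,\ 346,\ 456$ & 11\\
6 & $12|3\ul{4},\ 13|256,\ 245,\ 345,\ 246,\ 356|1$ & 11\\
7 & $15|\ul{2}4,\ 26|13,\ 123|6,\ 234,\ 345,\ 456$ & 11\\
8 & $12|\ul{3}6,\ 134|5,\ 135|4,\ 246,\ 346,\ 256$ & 12\\
9.1 & $12|\ul{3}6,\ 134,\ 135,\ 246|5,\ 346,\ 456|2$ & 12\\
9.2 & $12|\ul{3}56,\ 134,\ 135|2,\ 246,\ 346,\ 456$ & 12\\
10 & $12|\ul{3}6,\ 134,\ 135,\ 246|5,\ 356,\ 456|2$ & 12\\
11 & $123|5,\ 124|5,\ 125|34,\ 136,\ 246,\ 346|\ul{5}$ & 12\\
12 & $123,\ 124|5,\ 125|4,\ 136,\ 246,\ 356|\ul{4}$ & 13\\
15 & $12|\ul{3}4,\ 134|2,\ 135,\ 146,\ 256,\ 356,\ 456$ & 12\\
\hline
14 & $12|345,\ 13|246,\ 14|235,\ 25|146,\ 45|126,\ 36|15,\ 56|234$ & 6\\
18 & $123,\ 234,\ 345|6,\ 145|6,\ 125|6,\ 346|5,\ 146|5,\ 126|5$ & 12\\
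\hline
13.1 & $123|4,\ 234|15,\ 345|26,\ 456|3,\ 156,\ 126$ & 12\\
13.2 & $123|4,\ 234|1,\ 345|6,\ 456|3,\ 156|2,\ 126|5$ & 12\\
16 & $123,\ 124,\ 125,\ 136,\ 246,\ 346|5,\ 356|4$ & 13\\
17 & $123,\ 124,\ 125,\ 136,\ 246,\ 356|4,\ 456|3$ & 13\\
19 & $345,\ 145|6,\ 125,\ 123,\ 156|4,\ 2346$ & 14\\
\hline
\end{tabular}
\caption{The 22 main components, after \cite[Table 1]{HA}. Corollary~\ref{cor:crit} is applied to the underlined indices. In case O5 the sixth row of the matrix vanishes, so we have included $6$ in every $J$.}
\label{tab}
\end{table}

To approximate a matrix by extremal matrices from other components, we shall only need a copositive perturbation with suitable zeros. The next two lemmas explain why.

\begin{lemma}\label{lem:local}
Let $A$ be copositive. If a symmetric matrix $B$ is close enough to $A$, and $B_{\Comp u}$ is copositive for every zero $u$ of $A$, then $B$ is copositive.
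\end{lemma}

\begin{proof}
Otherwise there are such matrices $B_m\to A$ whose forms have negative minima $\lambda_m$ on the standard simplex, attained at points $x^m$. We may assume that the $x^m$ have a common support $K$ and converge, necessarily to a zero $u$ of $A$. For $k\in K$ the Lagrange conditions give $(B_mx^m)_k=\lambda_m<0$, hence $(Au)_k\le0$. So $K\subset\Comp u$, which contradicts $\lambda_m<0$.
\end{proof}

\begin{lemma}\label{lem:summand}
Let $A\in\X$ be the limit of copositive matrices $B_m$. Along a subsequence there are $A_m\in\X$ with $A_m\to A$ such that every zero of $B_m$ is a zero of $A_m$.
\end{lemma}

\begin{proof}
By Carath\'eodory's theorem, $B_m$ is a sum of 21 matrices, each extremal or zero. They are bounded because $\copos{6}$ is closed and pointed, so we may assume that they converge. The limits are copositive summands of $A$, and thus one of them is $cA$ with $c>0$. Let $A_m$ be the corresponding summand divided by $c$. It inherits the zeros of $B_m$, and it is exceptional for large $m$ because $A$ is.
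\end{proof}

\begin{corollary}\label{cor:crit}
Let $(I,J)$ be one of the pairs of a component $C$, and let $k\in J\setminus I$. If $K=I\cup\{k\}$ is not a union of minimal zero supports of $C$, then $C$ is not essential.
\end{corollary}

\begin{proof}
Let $A\in C$, and let $u$ be its zero of length one with support $I$. Let $N$ have entries $0$ on $K\times K$ and $1$ elsewhere. For $\delta>0$ put $A'=A+\delta(\mathrm{Id}-uu^T+N)$. This matrix is copositive, its zeros are the positive multiples of $u$, and their complementary set is $K$. By (Z1), $A'_K\succeq0$.

Put $P=\mathrm{Id}-\varepsilon e_ku^T$ and $B=P^TA'P$. Then $B_K=P_K^TA'_KP_K\succeq0$, so $B$ is copositive for small $\varepsilon>0$ by Lemma~\ref{lem:local}. Since $P(u+\varepsilon e_k)=u$, it has a zero with support $K$. By Lemma~\ref{lem:summand}, $A$ is a limit of matrices in $\X$ having a zero with support $K$. By (Z2), none of them is in $C$.
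\end{proof}

The corollary applies to the first 15 rows of Table~\ref{tab}, with $k$ the underlined index: each time $I$ is the only minimal zero support inside $K$. We turn to the other rows.

\medskip\noindent\textbf{Case 14 is not essential.}
Positive diagonal scalings $A\mapsto DAD$ preserve all components, so consider a matrix of case 14 with unit diagonal. Its entries at the seven supports $ij$ equal $-1$. The relations $A_{ik}+A_{jk}=0$, $k\in J$, then make all other entries $1$. After renaming its indices $3,1,2$ as $1,2,3$, it is the limit of $A(\varepsilon,\varepsilon,\pi-2\varepsilon,\varepsilon,\varepsilon,\varepsilon)$ as $\varepsilon\to0$. These matrices are extremal by Lemma~\ref{lem:ext}, hence in $\X$ for small $\varepsilon>0$. They have no entry $-1$, so they lie in other components.

\medskip\noindent\textbf{Case 18 is not essential.}
Let $A$ be in this component, and denote by $u^I$ its minimal zero with support $I$. We first show that $u^{345},u^{346},u^{145},u^{125}$ determine $u^{126}$ up to a factor. By (Z1) and (Z2), the submatrices on $3456$, $1456$, $1256$ are positive semi-definite, and the kernel of each is spanned by the two minimal zeros supported there. Eliminating coordinate $3$ from $u^{345},u^{346}$ gives a vector $w$ which vanishes outside $456$, with $w_6\ne0$ and $w^TAw=0$. So $w$ and $u^{145}$ span the kernel on $1456$, and this determines $u^{146}$. In the same way, eliminating coordinate $4$ from $u^{145},u^{146}$ and adjoining $u^{125}$ gives the kernel on $1256$, and hence $u^{126}$.

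Now we move $u^{126}$ while keeping those four zeros. Increase $A_{56}=A_{65}$ by a small $\delta>0$. The resulting matrix $A'$ has the same minimal zeros, but now $J=I$ for all eight. Its submatrix on $126$ is the Gram matrix of pairwise independent vectors $g_1,g_2,g_6\in\mathbb R^2$. Turn $g_6$ slightly towards $g_1$, and let $B$ arise from $A'$ by updating the entries $(1,6)$ and $(2,6)$ accordingly. The submatrix on $126$ stays positive semi-definite, with a different positive kernel ray. The submatrix on $146$ increases entry-wise, and those on the other six supports are unchanged. So $B$ is copositive by Lemma~\ref{lem:local}. By Lemma~\ref{lem:summand}, $A$ is a limit of matrices in $\X$ which share the four zeros but have a different zero on $126$. By the previous paragraph they lie in other components.

\medskip\noindent\textbf{Cases 13.1, 13.2, 16, 17, 19 are essential.}
Let $C$ be one of them. The set $\cl(\X\setminus C)$ is covered by $\cl(\cl C\setminus C)$ and the closures of the main components $C'\ne C$. By \eqref{eq:dim}, the first set has dimension less than $\dim C$, and so has $C\cap\cl C'$ if $\dim C'\le\dim C$. It therefore suffices to show that $C$ misses $\cl C'$ whenever $\dim C'>\dim C$. For case 19 there is no such $C'$. The two properties below pass to limits, because zeros can be normalized to lie in the standard simplex.
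\begin{itemize}
\item For cases 13.1 and 13.2, $C'$ is a copy of 12, 16, 17 or 19. Its matrices have zeros supported within each of three triples with a common pair: $123,124,125$, or $125,145,156$ in case 19. In cases 13.1 and 13.2 only cyclically consecutive triples carry zeros, and a pair lies in at most two of these.
\item For cases 16 and 17, $C'$ is a copy of 19. There each of two four-element sets, $1456$ and $2346$, lies in the complementary set of a zero. In cases 16 and 17 only $3456$ does, by (Z2).
\end{itemize}

This accounts for all rows of the table.

\begin{theorem}\label{th:essential}
Among the 22 main components in Table~\ref{tab}, the essential ones are exactly 13.1, 13.2, 16, 17 and 19. \qed
\end{theorem}

It follows that the closures of these five components and of their permuted copies cover $\X$. Otherwise the uncovered part $U$ is non-empty and open in $\X$. The main components are jointly dense in $\X$, so one of them, $C$, satisfies $\dim(C\cap U)=\dim U$. As $C$ is not essential, $C\cap U\subset\cl(U\setminus C)\setminus(U\setminus C)$, contrary to \eqref{eq:dim}.

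\section{Unit diagonal matrices outside the Parrilo cone $\Par{6}$}\label{sec:parrilo}

A symmetric matrix $A$ belongs to $\Par{n}$ \cite{Parrilo} if there are symmetric matrices $\Lambda^1,\dots,\Lambda^n$ with
\begin{equation}\label{eq:cert}
\begin{gathered}
M^i:=A-\Lambda^i\succeq0,\qquad \Lambda^i_{ii}=0,\qquad \Lambda^i_{jj}+2\Lambda^j_{ij}=0,\\
m_{ijk}:=\Lambda^i_{jk}+\Lambda^j_{ik}+\Lambda^k_{ij}\ge0
\end{gathered}
\end{equation}
for distinct $i,j,k$. Comparing coefficients, we see that such a \emph{certificate} satisfies
\begin{equation}\label{eq:cubic}
(\mathbf 1^Tx)\,x^TAx-\sum_ix_i\,x^TM^ix=\sum_ix_i\,x^T\Lambda^ix=2\sum_{i<j<k}m_{ijk}x_ix_jx_k .
\end{equation}
We first bound the $M^k$ at the zeros of $A$, which already yields a counterexample. We then find $M^6$ for any matrix $A(\phi)$ and show that the example of \cite{HA} violates the bound.

\begin{lemma}\label{lem:bound}
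Given a certificate for $A$, every zero $u$ of $A$ and every index $k$ satisfy
\[
u^TM^ku\le2(\mathbf 1^Tu)(Au)_k .
\]
In particular, $M^ku=0$ whenever $(Au)_k=0$.
\end{lemma}

\begin{proof}
For $x=u+te_k$ with $t>0$, identity \eqref{eq:cubic} gives
\[
t\,x^TM^kx\le(\mathbf 1^Tx)\,x^TAx=(\mathbf 1^Tx)\bigl(2t(Au)_k+t^2A_{kk}\bigr).
\]
Divide by $t$ and let $t\to0$.
\end{proof}

\noindent\textbf{Example.} Let all $\phi_k$ equal $\pi/4$. Then $A=A(\phi)$ is the circulant matrix with first row
\[
\bigl(1,\,-\tfrac1{\sqrt2},\,0,\,\tfrac1{\sqrt2},\,0,\,-\tfrac1{\sqrt2}\bigr),
\]
and it is copositive and extremal by Section~\ref{sec:model}. Here $A_{kl}=\langle v_k,v_l\rangle$ whenever $|k-l|\le3$, so the column $Ae_k$ is orthogonal to $u^{k-2},\dots,u^{k+2}$. A vector $w$ orthogonal to these five zeros obeys the same three-term recurrence as the $v_j$. Hence $w_j=\langle y,v_j\rangle$ for $|j-k|\le3$ and some $y\in\mathbb R^2$. Since $w_{k-3}=w_{k+3}$ but $v_{k-3}\ne v_{k+3}$, such vectors form a line. For a certificate, Lemma~\ref{lem:bound} and $M^k_{kk}=1$ would therefore force $M^k=(Ae_k)(Ae_k)^T$. But then $\Lambda^1_{22}+2\Lambda^2_{12}=1-A_{12}^2\ne0$. So $A\notin\Par{6}$.

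\medskip
Now let $A=A(\phi)$ for any angles satisfying \eqref{eq:angles}, and suppose that $A$ has a certificate. We index its matrices modulo $6$.

\begin{lemma}\label{lem:rotation}
For every $i$, the matrices $M^i$ and $A$ have the same principal submatrix on $W_i$.
\end{lemma}

\begin{proof}
By \eqref{eq:comp} and Lemma~\ref{lem:bound}, $\Lambda^iu^i$ vanishes on $W_i$. So $(*)$ gives quadratic forms $r_i$ on $\mathbb R^2$ with $x^T\Lambda^ix=r_i(Y_ix)$, and $r_{i+6}\circ\rho=r_i$. We have to show that $r_i=0$.

For $x=se_i+te_{i+1}$ and $y=sv_i+tv_{i+1}$, identity \eqref{eq:cubic} reads $s\,r_i(y)+t\,r_{i+1}(y)=0$. Thus $r_i(v_i)=0$, so $r_i(y)=\det(v_i,y)\,\ell_i(y)$ with a linear form $\ell_i$. Substituting this back gives
\[
st\,\det(v_i,v_{i+1})\,\bigl(\ell_i(y)-\ell_{i+1}(y)\bigr)=0 .
\]
Hence all $\ell_i$ equal one form $\ell$. Since $\rho$ preserves determinants, $r_{i+6}\circ\rho=r_i$ becomes $\ell\circ\rho=\ell$. A rotation by $\sigma\in(0,2\pi)$ preserves no non-zero linear form, so $\ell=0$.
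\end{proof}

Write $M^6$ as the Gram matrix of vectors $w_3,\dots,w_8$ in a Euclidean space containing $\mathbb R^2$. By Lemma~\ref{lem:rotation} we may assume, after an isometry, that $w_k=v_k$ for $k=5,6,7$. By \eqref{eq:comp} and Lemma~\ref{lem:bound}, $M^6$ annihilates $u^7$, $u^5$ and $u^4$. So the $w_k$ satisfy the same three linear relations as the $v_k$, which gives in turn $w_8=v_8$, $w_4=v_4$, $w_3=v_3$.

We test the bound at $u=u^2=u^8$. As $u_1v_7+u_2v_8+u_3v_9=0$ and $u_3=\sin\phi_1$, we have
\[
z:=\sum_{k=3}^8u_kw_k=u_1v_7+u_2v_8+u_3v_3=\sin\phi_1\,(v_3-v_9).
\]
Therefore $u^TM^6u=|z|^2=2\sin^2\phi_1\,(1-\cos\sigma)$, while $(Au)_6=\langle v_6,z\rangle$ by \eqref{eq:A}. Since $\mathbf 1^Tu\le3$ and $(Au)_6\ge0$, Lemma~\ref{lem:bound} shows that $A(\phi)\in\Par{6}$ implies
\begin{equation}\label{eq:necessary}
\sin\phi_1\,(1-\cos\sigma)\le3\bigl(\cos(\phi_6+\phi_1+\phi_2)-\cos(\phi_3+\phi_4+\phi_5)\bigr).
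\end{equation}

The angles chosen in \cite{HA} are
\[
(\phi_1,\dots,\phi_6)=(0.20,\,0.29,\,0.30,\,0.23,\,0.06,\,0.02)\,\pi .
\]
They satisfy \eqref{eq:angles}, because $\sigma=1.1\pi$ and the three sums there are $0.31\pi$, $0.28\pi$, $0.51\pi$. By Lemmas~\ref{lem:cop} and~\ref{lem:ext}, $A(\phi)$ is copositive and extremal. But \eqref{eq:necessary} fails:
\begin{gather*}
\sin(0.2\pi)\bigl(1+\cos(0.1\pi)\bigr)>\tfrac12\bigl(1+\tfrac{\sqrt3}2\bigr)>0.9,\\
3\bigl(\cos(0.51\pi)-\cos(0.59\pi)\bigr)\le3\cdot0.08\pi<0.8 .
\end{gather*}
This completes the proof of the second theorem of \cite{HA}.

\begin{theorem}\label{th:parrilo}
The set $\copos{6}\setminus\Par{6}$ contains matrices with unit diagonal. With $c_m=\cos(m\pi/100)$, one of them is the extremal copositive matrix
\[
\begin{pmatrix}
1&-c_{20}&c_{49}&-c_{79}&c_{8}&-c_{2}\\
-c_{20}&1&-c_{29}&c_{59}&-c_{82}&c_{22}\\
c_{49}&-c_{29}&1&-c_{30}&c_{53}&-c_{59}\\
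-c_{79}&c_{59}&-c_{30}&1&-c_{23}&c_{29}\\
c_{8}&-c_{82}&c_{53}&-c_{23}&1&-c_{6}\\
-c_{2}&c_{22}&-c_{59}&c_{29}&-c_{6}&1
\end{pmatrix}.
\]
\end{theorem}

\end{document}
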